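# Generic Completeness of the Fourier–Mellin Descriptor of a Planar Image

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier–Mellin descriptor of an image is the modulus of the Fourier–Mellin transform of its power spectrum. It removes translation, rotation and scaling by discarding a phase twice. We show that it nevertheless identifies a generic planar image.

Let the Mellin exponent lie in $(0,2)$. For all square integrable images on a square, outside a set that is Haar null and meagre, the descriptor determines the power spectrum up to rotation, scaling and a constant factor. Outside a meagre set, it determines the image up to a similarity and a change of contrast. In both statements the competing images are all compactly supported square integrable ones.

We also consider steerable images built on a Gaussian window, or on a smooth, nonnegative, compactly supported radial window. Lebesgue almost every such image of order $n\ge4$ is determined among the steerable images of all orders with that window.

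These results give generic uniqueness in planar fluctuation scattering, and consistent estimation of a generic template, in a weak norm, from many noisy images. The steerable result fails in three dimensions at high order.

**Key words and phrases:** Fourier–Mellin transform, complete invariants, phase retrieval, prevalence, steerable images, fluctuation scattering.

**AMS subject classifications:** Primary 94A08, 42B10; secondary 14Q20, 62G05.

## 1 Introduction

To decide whether two pictures show the same object, one has to disregard its position, orientation and size. A classical recipe does so in two stages. The modulus of the Fourier transform removes the position. In log-polar coordinates, orientation and size then become shifts, and the modulus of a second Fourier transform removes them too. The construction goes back at least to Casasent & Psaltis [6] in optics and Altes [1] in acoustics. It was later used for watermarking by Ó Ruanaidh & Pun [17].

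Bigot, Gamboa & Vimond [4] gave a statistical analysis of registration with this transform. They estimate rotations and scalings from the Fourier–Mellin coefficients of noisy power spectra, and return to the Fourier phases to find the translations. They leave open the recovery of the template as the number of images grows, and the extension to three dimensions. Their shift formula singles out a part of these coefficients that all the images share, namely the normalized modulus. This paper asks whether that part determines the template.

The descriptor is known to be incomplete, and this has motivated invariants that retain phase information. Examples are those of Ghorbel [10], the third-order descriptors of Smach *et al.* [19], and the higher autocorrelations studied by Balanov, Bendory & Edidin [2].

For a single Fourier modulus, however, ambiguity is exceptional in the plane. Bruck & Sodin [5] and Hayes [11] showed this for discrete images, using the irreducibility of generic polynomials in two variables. Sanz & Huang [18] gave the corresponding criterion for entire functions. That argument does not reach the second modulus. The angular frequency is discrete, so the problem splits into one-dimensional phase problems, each with the zero-flipping ambiguities described by Walther [20].

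An easier problem of the same kind arises in the fluctuation scattering method of Kam [14], where each angular harmonic of the power spectrum is known up to one constant phase. It has been approached by counting constraints (Elser [9]) and by numerical reconstruction (Donatelli, Zwart & Sethian [8]). Bendory *et al.* [3] prove uniqueness from second moments for semi-algebraic priors placed in generic position. The set of power spectra is a fixed set, to which their theorem does not apply. We know of no earlier generic uniqueness theorem for the Fourier–Mellin descriptor.

We prove two such theorems. Theorem 4.1 is nonparametric. For almost every square integrable image on a square, the second modulus loses nothing beyond rotation and scale. For a residual set of images, the whole descriptor is complete. Theorem 4.2 is the counterpart of Hayes' theorem. Among steerable images of order $n\ge4$, the ambiguous ones lie in a proper algebraic subset. The first proof rests on the positivity of the power spectrum and the second on its factorization.

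Section 2 describes the image models and Section 3 the descriptor. The two theorems are stated in Section 4. Section 5 treats noisy images, fluctuation scattering and dimension three. The proofs are in the appendix.

## 2 Image models

### 2.1 Model assumptions

Images are nonzero real functions in $L^2(\mathbb R^2)$. A similarity is a map
$$\phi(x)=a^{-1}A_\theta(x-b),$$
where $a>0$, $b\in\mathbb R^2$ and $A_\theta$ is the rotation by $-\theta$. Two images are *equivalent*, written $g\sim f$, if $g=\gamma\, f\circ\phi$ for a similarity $\phi$ and a real $\gamma\neq0$. Reflections are not included.

The first model is $L^2(\Omega)$, where $\Omega$ is a bounded open square and images vanish outside $\Omega$.

The second model is built on a *window* $\psi$ of one of two kinds.

**W1** $\psi(x)=e^{-|x|^2/2}$.

**W2** $\psi$ is radial, nonnegative, infinitely differentiable, compactly supported and nonzero.

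A *steerable image of order $n$* is $p(\partial)\psi$, where $p$ is a real polynomial of degree $n$ in two variables. Let $\mathcal S(\psi)$ be the set of images equivalent to a steerable image of some order. Under W1, it consists of all products of a nonzero polynomial and an isotropic Gaussian, that is, all finite Gauss–Laguerre expansions.

### 2.2 Negligible sets of images

A subset of $L^2(\Omega)$ is *meagre* if it is a countable union of nowhere dense sets. Its complement is then called *residual*.

A set is *Haar null* if it lies in a Borel set $B$ for which some random element $\xi$ of $L^2(\Omega)$ satisfies
$$\mathbb P(f+\xi\in B)=0\qquad\text{for every } f\in L^2(\Omega).$$
This is the usual substitute for Lebesgue measure zero in infinite dimension. A countable union of Haar null sets is Haar null (Christensen [7]; Hunt, Sauer & Yorke [13]).

## 3 The Fourier–Mellin descriptor

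### 3.1 Definition and invariance

Put $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}\,dx/2\pi$ and $P_f=|\hat f|^2$. The analytical Fourier–Mellin transform of the power spectrum is
$$M_f(k,s)=\int_0^\infty\!\!\int_0^{2\pi}P_f(r,\vartheta)\,r^s e^{-ik\vartheta}\,\frac{d\vartheta}{2\pi}\frac{dr}{r}.\tag{3.1}$$
It vanishes for odd $k$. For a compactly supported image the integral converges when $0<\Re s\le2$, and for $f\in\mathcal S(\psi)$ it converges when $\Re s>0$.

Fix $\sigma>0$. We represent the descriptor by its square,
$$I_f(k,v)=|M_f(k,\sigma+iv)|^2,\qquad (k,v)\in2\mathbb Z\times\mathbb R .$$
If $g=\gamma f\circ\phi$, then $M_g(k,s)=\gamma^2a^{4-s}e^{-ik\theta}M_f(k,s)$. Hence
$$I_g=\gamma^4a^{8-2\sigma}I_f.\tag{3.2}$$
We say that $f$ and $g$ have *the same descriptor* if $I_g$ is a positive multiple of $I_f$. After a change of contrast, we may then assume $I_g=I_f$.

### 3.2 Ambiguities

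Each harmonic $M_f(k,\cdot)$ can be altered in several ways without changing its modulus on the line $\Re s=\sigma$. One can multiply it by a unimodular constant or by $a_k^{s-\sigma}$ with $a_k>0$. One can also reflect some of its zeros across the line. The question is whether the altered harmonics can again form the power spectrum of an admissible image.

Sometimes they can. If $p$ is homogeneous and $f=p(\partial)\psi$, then $M_f(k,s)$ is a function of $s$ times the $k$th Fourier coefficient of $p^2$ on the unit circle. Thus $f$ and its mirror image have the same descriptor. They are inequivalent when $p^2$ has no axis of symmetry. Both theorems below therefore need an exceptional set.

## 4 Completeness of the descriptor

### 4.1 Square integrable images

**Theorem 4.1** *Let $0<\sigma<2$.*

*(i) Every $f\in L^2(\Omega)$ outside a set that is Haar null and meagre has the following property. If a compactly supported image $g$ has the same descriptor as $f$, then*
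$$P_g(\omega)=c\,P_f(aA_\theta\omega)$$
*for some $c>0$, $a>0$ and $\theta$.*

*(ii) For every $f\in L^2(\Omega)$ outside a meagre set, each compactly supported image with the same descriptor as $f$ is equivalent to $f$.*

No smoothness, sign condition or bound on the size of the support is imposed on $g$. The range of $\sigma$ includes the value $\sigma=1$ used in the experiments of [4].

The proof shows that a faint wave packet, at a scale where the image has little energy, acts like the reference beam in off-axis holography (Leith & Upatnieks [15]). Since the energy is finite, most scales will do. The passage from this fact to a Haar null set uses a device of Matoušková [16].

### 4.2 Steerable images

Theorem 4.1 uses arbitrarily fine detail. The next result shows that completeness also holds at finite order.

**Theorem 4.2** *Let $\sigma>0$ and $n\ge4$. There is a nonzero polynomial $H$ in the coefficients of $p$, $\deg p\le n$, with the following property. Let $\psi$ satisfy W1 or W2, and let $f=p(\partial)\psi$ with $H(p)\ne0$. Then every image in $\mathcal S(\psi)$ with the same descriptor as $f$ is equivalent to $f$.*

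The competing image may have any order, centre and width. The set $\{H=0\}$ is closed and has Lebesgue measure zero.

The Gaussian window is the main case. There the harmonic $k=2j$ is a known factor times a polynomial of degree $n-|j|$. Reflecting zeros produces $2^n\prod_{D=0}^{n-1}\binom{2D}{D}$ families of candidates, each with $n$ free phases. Generically, only the rotations of $P_f$ among them are power spectra of steerable images.

## 5 Consequences and perspectives

### 5.1 Many noisy images

Consider the model of [4],
$$dY_j(x)=f(\phi_j(x))\,dx+\epsilon\,dW_j(x),\qquad x\in\mathcal D,\quad j=1,\dots,J.\tag{5.1}$$
The $W_j$ are independent Brownian sheets on a bounded square $\mathcal D$ that contains the support of every $f\circ\phi_j$. The similarities $\phi_j$ are deterministic and otherwise arbitrary, with scales in a known interval $[a_{\min},a_{\max}]\subset(0,\infty)$.

**Corollary 5.1** *Let $0<\sigma<2$, and let the image $f\in L^2(\Omega)$ satisfy the conclusion of Theorem 4.1(ii). Suppose that $\epsilon>0$ is fixed and known, and that an upper bound on $\|f\|_{L^2}$ is known. There is an estimator $\tilde f_J$, computed from an average of estimated descriptors, such that*
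$$\inf_{\gamma,\phi}\|\gamma\,\tilde f_J\circ\phi-f\|_{H^{-1}(\mathbb R^2)}\longrightarrow0$$
*in probability as $J\to\infty$.*

None of the $\phi_j$ is estimated in the process.

### 5.2 Fluctuation scattering and dimension three

For $f$ on $\mathbb R^d$, Kam's correlation is
$$C_f(\omega,\omega')=\int_{SO(d)}P_f(A\omega)P_f(A\omega')\,dA .$$
In the plane, $I_f(k,v)$ is a linear functional of $C_f$ for every $\sigma$. If $C_g=C_f$ and $g\sim f$, then (3.2) for two values of $\sigma$ forces $a=1$ and $\gamma=\pm1$. This proves the following.

**Corollary 5.2** *For the images and competitors of Theorem 4.1(ii), and for those of Theorem 4.2, $C_f$ determines $f$ up to a rigid motion and a sign.*

In space, even the full correlation does not suffice at high order. The next statement is a version of Elser's count [9] for steerable images.

**Proposition 5.3** *Let $\psi$ be a nonzero real radial Schwartz function on $\mathbb R^3$. Through almost every real polynomial $p$ of degree at most $n$ there passes a manifold of such polynomials, of dimension at least $n^3/30-O(n^2)$, on which $C_{p(\partial)\psi}$ is constant.*

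Equivalence classes in space have dimension at most eight. So for large $n$, no descriptor computed from $C_f$ satisfies the analogue of Theorem 4.2.

### 5.3 Perspectives

In Theorem 4.1(ii), the exceptional set is only proved to be meagre. By part (i), it would be Haar null if this were known for ordinary phase retrieval in $L^2(\Omega)$. The random element used for part (i) is specially constructed, so nothing is claimed about a given Gaussian texture model. Finally, the theorems provide neither stability bounds nor an efficient reconstruction algorithm.

## Appendix

### Proof of Theorem 4.1

Let $K_m$ be the set of real functions supported in the disc $|x|\le m$ with $L^2$ norm at most $m$. We take the integer $m$ large enough for this disc to contain $\Omega$. The set $K_m$ is compact and metrizable in the weak topology. On $K_m$, weak convergence implies convergence in $H^{-1}$. It also implies locally uniform convergence of the Fourier transforms and their derivatives.

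Let $\mathcal C=\mathbb R\times(\mathbb R/\pi\mathbb Z)$. For $0<\rho\le2$, define a finite positive measure on this group by
$$d\nu_g^\rho(t,\vartheta)=e^{\rho t}P_g(e^t,\vartheta)\,dt\,d\vartheta/\pi .$$
Its Fourier transform $\int e^{ivt-ik\vartheta}d\nu^\rho_g$ equals $M_g(k,\rho+iv)$. The mass of $\nu_g^2$ is $\|g\|^2/2\pi$.

For $\rho<2$ and $g\in K_m$, the mass of $\nu_g^\rho$ on $\{t>L\}$ is at most $m^2e^{(\rho-2)L}$. Hence $g\mapsto\nu_g^\sigma$ is continuous from $K_m$ to the total variation norm. It follows that $g\mapsto I_g$ is continuous for the uniform norm, and that
$$\Delta(f,g)=\inf_{x\in\mathcal C}\|\nu_g^\sigma-\delta_x*\nu_f^\sigma\|_{TV}$$
is continuous on $K_m\times K_m$.

If $f\ne0$ and $\Delta(f,g)=0$, the infimum is attained, because the norm tends to the sum of the two masses as $x\to\infty$. This is the conclusion of (i).

**Moving to the line $\Re s=2$.** Since $P_g$ is smooth and even, $P_g-P_g(0)=O(r^2)$ uniformly on $K_m$. The formula
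$$M_g(k,s)=\mathbf 1_{k=0}\frac{P_g(0)}s+\iint\big(P_g-P_g(0)\mathbf 1_{r<1}\big)\,r^se^{-ik\vartheta}\frac{d\vartheta}{2\pi}\frac{dr}r$$
therefore extends $sM_g(k,s)$ holomorphically to $|\Re s|<2$. The extension depends continuously on $g\in K_m$, locally uniformly in $s$. Put
$$N_g(k,s)=(2\sigma-s)\,M_g(-k,2\sigma-s).$$
This is holomorphic in the strip $|\Re s-2\sigma|<2$, which contains $\sigma\le\Re s\le2$.

On $\Re s=\sigma$ we have $M_gN_g=\bar s\,|M_g|^2$. By analytic continuation, and by continuity at the boundary, $I_g=I_f$ implies
$$M_g(k,s)N_g(k,s)=M_f(k,s)N_f(k,s)\qquad\text{for }\Re s=2.\tag{A.1}$$

**Lemma A.1** *Let $f_n,g_n\in K_m$ satisfy $I_{f_n}=I_{g_n}$. Suppose that, for some real numbers $L_n$, the translates of $\nu^2_{f_n}$ by $(-L_n,0)$ converge vaguely to $c\,\delta_0$ with $c>0$. Then $\Delta(f_n,g_n)\to0$.*

*Proof.* It suffices to treat a subsequence along which $f_n\to f$ and $g_n\to g$ weakly, and along which the same translates of $\nu^2_{g_n}$ converge vaguely to a finite positive measure $\tau$. Then $I_f=I_g$, and we must show that $\Delta(f,g)=0$. If $f=0$ then $g=0$, so assume $f\ne0$.

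Fix $k$. The measures have bounded mass, so vague convergence gives
$$e^{-ivL_n}M_{g_n}(k,2+iv)\to\hat\tau(k,v),\qquad e^{-ivL_n}M_{f_n}(k,2+iv)\to c$$
in the weak-star topology of $L^\infty(dv)$. The factors $N_{g_n}$ and $N_{f_n}$ converge locally uniformly on this line. Passing to the limit in (A.1) gives $\hat\tau N_g=cN_f$.

Multiply by $M_f$ and use (A.1) for the pair $f,g$. We get $\hat\tau M_fN_g=cM_gN_g$ on $\Re s=2$. If $N_g(k,\cdot)$ is not identically zero, it can be cancelled. Otherwise $I_g(k,\cdot)=I_f(k,\cdot)=0$, and both $M_g(k,\cdot)$ and $M_f(k,\cdot)$ vanish. In either case $\hat\tau M_f=cM_g$. As $k$ was arbitrary,
$$\tau*\nu_f^2=c\,\nu_g^2 .$$

Put $\tau'=c^{-1}e^{(\sigma-2)t}\tau$. All these measures are positive, so Tonelli's theorem gives $\tau'*\nu_f^\sigma=\nu_g^\sigma$. The measures $\nu_f^\sigma$ and $\nu_g^\sigma$ have the same nonzero mass. Hence $\tau'$ is a probability measure.

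Since $I_f=I_g$, we have $|\hat\tau'|=1$ at every character where the transform of $\nu^\sigma_f$ is nonzero. Such a character is constant on the support of $\tau'$. So for any $x$ in this support, $\delta_x*\nu_f^\sigma$ and $\nu_g^\sigma$ have the same Fourier transform. $\square$

**Proof of (i).** For an integer $l\ge1$, let
$$B=B_{m,l}=\{f\in L^2(\Omega)\cap K_m:\ I_g=I_f\text{ and }\Delta(f,g)\ge1/l\text{ for some }g\in K_m\}.$$
This set is closed, by compactness of $K_m$. Every image that violates (i) lies in some $B_{m,l}$. It is therefore enough to prove that $B$ is Haar null and has empty interior.

Fix a nonzero real $\chi\in C_c^\infty(\Omega)$, and put
$$h_i(x)=\chi(x)\cos(e^{i^2}x_1),\qquad \mathcal A_i=\{\omega:\ |\log|\omega|-i^2|<i\},\qquad i=1,2,\dots$$
The annuli $\mathcal A_i$ are disjoint. We claim that
$$N_0:=\sup_{f\in L^2(\Omega)}\#\{i:\ f+h_i\in B\}<\infty.\tag{A.2}$$

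Otherwise, for each $n$ there is an $f_n$ with at least $2n$ such indices. Necessarily $\|f_n\|\le m+\|\chi\|$. At least $n$ of the indices exceed $n$, and one of these, say $i_n$, satisfies
$$\int_{\mathcal A_{i_n}}|\hat f_n|^2\le(m+\|\chi\|)^2/n.$$
So the power spectra of $f_n+h_{i_n}$ and $h_{i_n}$ differ by $o(1)$ in $L^1(\mathcal A_{i_n})$.

Now $\hat h_i$ is the average of the two translates of $\hat\chi$ to the points $\pm(e^{i^2},0)$. Hence the translates of $\nu^2_{f_n+h_{i_n}}$ by $(-i_n^2,0)$ converge vaguely to $(\|\chi\|^2/4\pi)\,\delta_0$. Lemma A.1 then contradicts $f_n+h_{i_n}\in B$. This proves (A.2).

Since $\|\chi\|$ can be arbitrarily small, (A.2) shows that $B$ contains no ball.

Next, for each integer $j\ge1$, take $\|\chi\|\le2^{-j}$ and let $\xi_j$ be uniform on $h_1,\dots,h_N$, with $N>2^jN_0$. Then
$$\|\xi_j\|\le2^{-j},\qquad \sup_f\mathbb P(f+\xi_j\in B)\le2^{-j}.$$
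Choose the $\xi_j$ independent and put $\xi=\sum_j\xi_j$. Conditioning on all terms but the $j$th gives $\mathbb P(f+\xi\in B)\le2^{-j}$ for every $f$ and $j$. So $B$ is Haar null. $\square$

Part (ii) needs a dense set of images determined by their power spectra. The next lemma adapts the irreducibility argument of [5, 11, 18].

**Lemma A.2** *For $f$ in a dense subset of $L^2(\Omega)$, every compactly supported image $g$ with $P_g=P_f$ has the form $\pm f(\pm\cdot-b)$.*

*Proof.* Divide $\Omega$ into $N^2\ge4$ cells of side $\ell$, and let $f$ be constant on each cell. In axes parallel to the sides,
$$\hat f(\zeta)=Ce^{-ib_0\cdot\zeta}E(\zeta)S(\zeta),\qquad E(\zeta)=Q(e^{-i\ell\zeta_1},e^{-i\ell\zeta_2}),\qquad\zeta\in\mathbb C^2 .$$
Here $S$ is a product of two sinc functions, and the polynomial $Q$ has the cell values as coefficients.

For almost all cell values, $Q$ is irreducible over $\mathbb C$ (Hayes & McClellan [12]), $Q(1,1)\neq0$, and each of $Q(0,\cdot)$ and $Q(\cdot,0)$ has a simple nonzero root. As $N$ varies, such images are dense.

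The smooth part of $\{Q=0\}\cap(\mathbb C^*)^2$ is connected. Near the two simple roots it contains loops with winding numbers $(1,0)$ and $(0,1)$. Its preimage $Z$ under the exponential covering is therefore connected. The curve $Z$ is the zero set of $E$ with a discrete set removed, and $E$ vanishes simply on it.

If $P_g=P_f$, then $\hat g(\zeta)\hat g(-\zeta)=\hat f(\zeta)\hat f(-\zeta)$ on $\mathbb C^2$. One factor on the left vanishes identically on $Z$. After replacing $g$ by $g(-\cdot)$ if necessary, $G=\hat g/E$ is entire and
$$G(\zeta)G(-\zeta)=C^2S(\zeta)^2.$$

The zeros of $S$ are simple and lie on lines $\zeta_i=\text{real constant}$. Since $G(-\bar\zeta)=\overline{G(\zeta)}$, the two factors vanish to the same order on each of these lines. Thus $G/S$ is entire and has no zeros, and $\hat g=e^U\hat f$ with $U$ entire.

Both transforms have exponential type, and $\hat f(0)\ne0$. By Hadamard's theorem, $U$ is affine on every complex line through $0$. Hence $U$ is affine. As $|e^U|=1$ on $\mathbb R^2$ and $e^{U(0)}$ is real, $e^U=\pm e^{-ib\cdot\zeta}$ with $b$ real. $\square$

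**Proof of (ii).** Let $B'_{m,l}$ be the set of $f\in L^2(\Omega)$ for which some $g\in K_m$ has $P_g=P_f$ and lies at $H^{-1}$ distance at least $1/l$ from the compact set
$$\{\pm f(\pm\cdot-b):|b|\le2m\}.$$
Compactness of $K_m$ shows that $B'_{m,l}$ is closed. It misses the dense set of Lemma A.2, so it is nowhere dense.

Let $f$ lie outside all the sets $B_{m,l}$ and $B'_{m,l}$, and let $g$ be a compactly supported image with the same descriptor. By (i), some $g'\sim g$ has $P_{g'}=P_f$. Then $g'=\pm f(\pm\cdot-b)$, and so $g\sim f$. $\square$

### Proof of Theorem 4.2

Put $z=\omega_1+i\omega_2$ and $w=\omega_1-i\omega_2$, and write $p(i\omega)=q(z,w)$. The real polynomials $p$ form a Zariski dense subset of the space $V_n$ of complex polynomials $q$ of degree at most $n$. For $q\in V_n$, define
$$R[q]=(-1)^nq(z,w)\,q(-z,-w)=\sum_{|j|\le l\le n}R_{j,l}\,z^{l+j}w^{l-j},$$
$$m_j(y)=\sum_{l=|j|}^nR_{j,l}\,(y+|j|)_{l-|j|},\qquad d_j(y)=m_j(y)\,m_{-j}(\sigma-y).$$
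Here $(y)_i=y(y+1)\cdots(y+i-1)$. The polynomials $m_j$ determine $R[q]$ linearly. A tilde marks the same objects for a second polynomial $\tilde q$.

**Proposition A.3** *Let $n\ge4$ and $\sigma>0$. The following holds for all $q$ in a nonempty Zariski open subset of $V_n$. If $\tilde q\in V_n$ and $\tilde d_j=d_j$ for all $j$, then*
$$R[\tilde q](z,w)=c\,R[q](tz,w/t)$$
*for some $c,t\in\mathbb C^*$.*

We first deduce the theorem. Choose $H$ so that $H(p)\ne0$ implies three things: $q$ lies in this open set, $q$ is irreducible, and $R_{n,n}\neq0$. By (3.2), we may take the competitor to be $g=\tilde p(\partial)\psi$ with $I_g=I_f$.

**The Gaussian window.** Here $P_f=(-1)^nR[q]\,e^{-r^2}$, so
$$M_f(2j,2y)=\tfrac12(-1)^n\,\Gamma(y+|j|)\,m_j(y).$$
For real $p$ we have $R_{-j,l}=\overline{R_{j,l}}$, and hence $d_j=|m_j|^2$ on $\Re y=\sigma/2$. Thus $I_g=I_f$ means that $\tilde d_j=d_j$ for all $j$.

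Up to sign, the leading coefficient of $m_0$ is the mean square of the top form of $p$ on the unit circle. So $\deg d_0=2\deg p$. The same holds for $\tilde p$, and therefore $\deg\tilde p=n$.

Proposition A.3 now gives $\tilde R_{j,l}=c\,t^{2j}R_{j,l}$. Taking $j=0$ shows that $c>0$. Taking $j=\pm n$ then shows that $|t|=1$, so after rotating $g$ we may assume $t=1$. The irreducible polynomial $q$ divides $\tilde q(z,w)$ or $\tilde q(-z,-w)$. Since the degrees agree, $\tilde p=\gamma\,p(\pm\cdot)$ with $\gamma$ real. Hence $g\sim f$.

**Compactly supported windows.** Put $\Phi(s)=\int_0^\infty\hat\psi(r)^2r^{s}\,dr/r$, which is holomorphic for $\Re s>0$. The Riesz potential formula reads
$$\Phi(s)=C\,\frac{2^s\,\Gamma(s/2)}{\Gamma(1-s/2)}\iint\psi(x)\psi(x')\,|x-x'|^{-s}\,dx\,dx',\qquad0<\Re s<2.$$
It continues $\Phi$ meromorphically to $\mathbb C$. The ratio $\varrho(s)=\Phi(s+2)/\Phi(s)$ grows at different rates at the two ends of the real axis.

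- As $s\to-\infty$, we have $\varrho(s)=-(1+o(1))\,s^2/L^2$, where $L$ is the diameter of the support. This follows from the formula above and $\psi\ge0$.
- For $s>0$, $\varrho$ is increasing by log-convexity of $\Phi$, and it is not $O(s^2)$. Otherwise $\Phi(2l+2)\le C^{l+1}(2l)!$ for all $l$. Then $\hat\psi^2$ would have an exponential moment, and $\psi$ would be real analytic.

For a nonzero polynomial $\alpha=\sum\alpha_lX^l$, put $\Phi_\alpha(s)=\sum\alpha_l\Phi(s+2l)$. Since $|\varrho|\to\infty$ at both ends, $\Phi_\alpha$ is asymptotic there to its term of highest index.

Fix $j$. Then $M_f(2j,\cdot)=\Phi_\alpha$ with $\alpha_l=(-1)^nR_{j,l}$, and likewise $M_g(2j,\cdot)=\Phi_\beta$. If one of $\alpha,\beta$ is zero, so is the other. Otherwise, analytic continuation of $I_g=I_f$ shows that $G=\Phi_\beta/\Phi_\alpha$ satisfies
$$G(s)\,\overline{G(2\sigma-s)}=1\qquad\text{for large real }s.\tag{A.3}$$

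If the degrees of $\alpha$ and $\beta$ differed, $|G|$ would tend to $0$ at both ends or to $\infty$ at both ends. So the degrees agree, and $G$ has the same limit $\lambda$ at both ends, with $|\lambda|=1$.

Suppose $\beta\ne\lambda\alpha$. Put $l=\deg(\beta-\lambda\alpha)$ and $e=\deg\alpha-l\ge1$. At both ends, $G/\lambda-1$ is asymptotic to a nonzero constant divided by
$$E(s)=\prod_{i=0}^{e-1}\varrho(s+2l+2i).$$
By (A.3), $|E(s)/E(2\sigma-s)|\to1$ as $s\to+\infty$. Hence $\varrho(s)^e\le E(s)=O(s^{2e})$, which is a contradiction.

Thus each harmonic of $\tilde q(z,w)\tilde q(-z,-w)$ is a unimodular multiple of the same harmonic of $q(z,w)q(-z,-w)$. So $p$ and $\tilde p$ also give equal descriptors with the Gaussian window, and the previous case applies. $\square$

The proof of Proposition A.3 needs two lemmas. For a binary form $B$ of degree $2l$, we write $B_j$ for the coefficient of $z^{l+j}w^{l-j}$.

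**Lemma A.4** *Let $u=\sum_{a=0}^nu_az^aw^{n-a}$ have algebraically independent coefficients, and put $Q=u^2$. The products $Q_jQ_{-j}$ generate a field of transcendence degree at least $n$ over $\mathbb C$.*

*Proof.* Put $\rho_a=u_{a-1}u_{a+1}/u_a^2$ for $0<a<n$, and $\rho_0=\rho_n=0$. Let $s_a=\rho_a+\rho_{n-a}$ and $b_i=Q_{i-n}Q_{n-i}$. Expanding the square gives
$$b_{2a}=(u_au_{n-a})^2\big(1+2s_a+O(\rho^2)\big),$$
$$b_{2a+1}=4u_au_{a+1}u_{n-a}u_{n-a-1}\big(1+O(\rho^2)\big).$$
The remainders are polynomials in the independent variables $\rho_1,\dots,\rho_{n-1}$. Therefore, as power series in these variables,
$$\frac{16\,b_{2a}b_{2a+2}}{b_{2a+1}^2}-1=2(s_a+s_{a+1})+O(\rho^2),$$
$$\frac{b_{2a-2}b_{2a+2}}{b_{2a}^2}=(\rho_a\rho_{n-a})^2\big(1+O(\rho)\big).$$

Since $s_0=0$, the field contains series whose lowest homogeneous parts are $s_a$ for $1\le a\le n/2$ and $(\rho_a\rho_{n-a})^2$ for $1\le a<n/2$. These $n-1$ forms are algebraically independent, and hence so are the series. They are all homogeneous of degree zero in $u$, while $b_0$ has degree four. So $b_0$ is one more independent element. $\square$

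**Lemma A.5** *Work over an algebraically closed field of characteristic zero. Let $N\ge2$, let $\pi$ be a permutation of $\{0,\dots,2N\}$, and let all $\ell_i$ be nonzero. Suppose that the linear map $\Lambda:X^i\mapsto\ell_iX^{\pi(i)}$ sends squares to squares. Then $\pi$ is the identity or the reversal, and $\ell_i=c\,t^i$ for some $c,t$.*

*Proof.* The square of a polynomial with at least three terms has at least four terms, because its two lowest and two highest terms cannot cancel. So for $a\ne b$ and $\alpha\ne0$, the trinomial $\Lambda((X^a+\alpha X^b)^2)$ is the square of a binomial.

The square of its middle coefficient is four times the product of the other two. This holds for all $\alpha$, so the middle term is the one linear in $\alpha$. Thus
$$2\pi(a+b)=\pi(2a)+\pi(2b),\qquad\ell_{a+b}^2=\ell_{2a}\ell_{2b}.$$
Taking $b=a+1$ and $b=a+2$ shows that $\pi$ is affine.

Reversal and the maps $X^i\mapsto c\,t^iX^i$ preserve squares. We may therefore assume that $\pi$ is the identity and that $\ell_0=\ell_1=1$. Then $\ell_2=1$.

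Suppose that $\ell_{2a}=\ell_{2a+1}=\ell_{2a+2}=1$, with $a\le N-2$, and put $h=X^a(1+X+X^2)$. The polynomials $X^{-2a}\Lambda(h^2)$ and $X^{-2a}h^2$ are squares of quadratics, and their three lowest coefficients agree. Hence they are equal, and $\ell_{2a+3}=\ell_{2a+4}=1$. Induction on $a$ finishes the proof. $\square$

We shall twice use the following remark.

$(*)$ *If binary forms $A,B$ of equal degree satisfy $A^2-B^2=U\ne0$, then their coefficients have transcendence degree at most one over any field containing the coefficients of $U$.*

Indeed, $A+B$ and $A-B$ are complementary products of linear factors of $U$, up to scalars $\kappa$ and $1/\kappa$.

**Proof of Proposition A.3.** The set of $q$ for which the conclusion fails is constructible. By elimination of quantifiers, it suffices to treat a polynomial $q$ whose coefficients are independent indeterminates over $\mathbb C$. The coefficients of $\tilde q$ may then be taken in the algebraic closure $\mathbb F$ of the field they generate.

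Write $q=u+h+(\text{lower terms})$, where $u$ and $h$ are forms of degrees $n$ and $n-1$. Let $\mathbb K\subset\mathbb F$ be the algebraic closure of the field generated over $\mathbb C$ by the coefficients of $u$. Let $\mathbb L$ be generated over $\mathbb K$ by the remaining coefficients of $q$.

Let $\tilde u$ be the part of $\tilde q$ of degree $n$, and put $Q=u^2$ and $\tilde Q=\tilde u^2$. The polynomial $m_j$ has degree $D=n-|j|$ and leading coefficient $Q_j$.

*Step 1: the top form of $\tilde q$.* The leading coefficients of the $d_j$ give
$$\tilde Q_j\tilde Q_{-j}=Q_jQ_{-j}\ne0 .$$
The substitution $(z,w)\mapsto(tz,w/t)$ preserves every $\tilde d_j$. We use it to make the coefficient of $z^n$ in $\tilde u$ equal to $1$. By Lemma A.4, the other $n$ coefficients are then algebraic over the products $Q_jQ_{-j}$. So $\tilde u$ has coefficients in $\mathbb K$.

*Step 2: $m_j$ is irreducible over $\mathbb L$ for $|j|<n$.* We may assume $D\ge2$. The leading coefficient lies in $\mathbb K$. By Gauss's lemma, a factorization could be taken polynomial in the remaining coefficients of $q$, in which $m_j$ has total degree two.

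The square of the coefficient of $z^j$ (of $w^{-j}$ if $j<0$) occurs in $m_j$ with multiplier $\pm1$. So $m_j$ has no nonconstant factor in $\mathbb K[y]$. Both factors would then be affine in those coefficients, and the quadratic part of $m_j(1)$ would have rank at most two.

Restrict this quadratic part to $h$ and to the component $r$ of $q$ of degree $n-2$. It becomes
$$-(1+|j|)_{D-1}\,(h^2)_j+(1+|j|)_{D-2}\,(r^2)_j .$$
Its rank is $D+(D-1)\ge3$, which is a contradiction.

*Step 3: a degeneration.* Embed $\mathbb L$ in the field of Puiseux series in $1/T$ over $\mathbb F$ by replacing $h$ with $Th$ and fixing $\mathbb K$ and the other coefficients. Extend this embedding to $\mathbb F$ in any way. Limits below are formal limits as $T\to\infty$.

We now have $R_{j,n-1}=-T^2(h^2)_j+O(1)$, and $R_{j,l}=O(T)$ for $l\le n-2$. Hence, for $|j|<n$,
$$T^{-2D}m_j(T^2y)\longrightarrow Q_j\,y^{D-1}(y-x_j),\qquad x_j=(h^2)_j/Q_j .$$
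So $m_j$ has one *large* root, asymptotic to $x_jT^2$, and its other roots are $o(T^2)$. By Step 2, the extension can be chosen so that any one prescribed root of $m_j$ becomes the large root.

The polynomial $d_j$ has two large roots, with distinct leading coefficients $x_j$ and $-x_{-j}$. They are shared between $\tilde m_j(y)$ and $\tilde m_{-j}(\sigma-y)$.

Let $\mathcal J$ be the set of $j$ for which $\tilde m_j$ has both large roots. If $j\in\mathcal J$, then $|j|\le n-2$ and $\tilde m_{-j}$ has no large root. In particular $0\notin\mathcal J$ and $|\mathcal J|\le n-2$. Let $\eta_j$ be the sum of the leading coefficients of the large roots of $\tilde m_j$.

By Step 1, the leading coefficient $\tilde Q_j$ of $\tilde m_j$ does not involve $T$. So $T^{-2D}\tilde m_j(T^2y)$ has a limit, which has at most two nonzero roots. The rescaled rising factorials tend to monomials. Therefore $T^{-2(n-l)}\tilde R_{j,l}$ tends to the coefficient of $y^{l-|j|}$ in that limit.

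In other words, $R[T^{-n}\tilde q(Tz,Tw)]$ has a limit, with no terms of degree below $2n-4$. Since the Gauss norm is multiplicative, $T^{-n}\tilde q(Tz,Tw)$ also has a limit. Comparing lowest homogeneous parts shows that this limit is $\tilde u+\tilde h+\tilde r$, where the three forms have degrees $n$, $n-1$ and $n-2$ and coefficients in $\mathbb F$. Its image under $R$ is $(\tilde u+\tilde r)^2-\tilde h^2$. Reading off coefficients gives
$$(\tilde r^2)_j=-\mathbf 1_{j\in\mathcal J}\,\tilde Q_j\,x_jx_{-j},\qquad(\tilde h^2-2\tilde u\tilde r)_j=\tilde Q_j\,\eta_j .\tag{A.4}$$
The right sides lie in $\mathbb K(h)$, the field generated over $\mathbb K$ by the $n$ coefficients of $h$.

*Step 4: $\mathcal J$ is empty.* Suppose not, and let $j=\max\mathcal J$. Since $1\le|j|\le n-2$, the product $(h^2)_j(h^2)_{-j}$ has degree one in the coefficient of $z^{n-1}$ in $h$. So it is not a square in $\mathbb K(h)$.

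On the other hand, $(\tilde r^2)_j$ is the square of an extreme coefficient of $\tilde r$. Hence some automorphism of $\mathbb F$ over $\mathbb K(h)$ sends $\tilde r$ to $-\tilde r$. Let $\tilde h'$ be the image of $\tilde h$ under it. By (A.4),
$$\tilde h^2-\tilde h'^2=4\tilde u\tilde r\ne0 .$$
The form $\tilde r^2$ has only $|\mathcal J|$ nonzero coefficients. By $(*)$, the field $\mathbb K(\tilde h,\tilde r)$ therefore has transcendence degree at most $|\mathcal J|+1\le n-1$ over $\mathbb K$.

But each $x_j$ is, up to sign, a root of one of the limit polynomials in Step 3, whose coefficients lie in this field. So all $n$ coefficients of $h$ are algebraic over it. This is a contradiction.

*Step 5: all harmonics make the same choice.* Each $\tilde m_j$ with $|j|<n$ now has exactly one large root. Either $\eta_j=x_j$, in which case we say that $j$ is *kept*, or $\eta_j=-x_{-j}$, in which case we say that it is *exchanged*. The indices $j$ and $-j$ make the same choice.

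Since $\tilde r=0$, equation (A.4) becomes
$$(\tilde h^2)_j=\frac{\tilde Q_j}{Q_j}\,(h^2)_j\quad\text{(kept)},\qquad(\tilde h^2)_j=-\frac{\tilde Q_j}{Q_{-j}}\,(h^2)_{-j}\quad\text{(exchanged)}.$$
The multipliers lie in $\mathbb K$, the form $h$ is generic over $\mathbb K$, and the squares form a Zariski closed set. So this linear map sends every square to a square. By Lemma A.5, the nonzero indices are all kept or all exchanged, and the multipliers form a geometric sequence.

Suppose they are all kept. Then $\tilde Q_j=c\,t^jQ_j$ for $0<|j|<n$. The form with coefficients $c^{-1}t^{-j}\tilde Q_j$ is a square, and it differs from $u^2$ at most at the three indices $0,\pm n$. If the difference were nonzero, $(*)$ would bound the transcendence degree of the coefficients of $u$ over $\mathbb C$ by $4<n+1$. So the relation holds for all $j$. The multiplier at $j=0$ equals $c=\tilde Q_0/Q_0$, so $0$ is kept too.

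If the nonzero indices are all exchanged, the same argument applies with $u(w,z)$ in place of $u$. Thus, for some nonzero $c$ and $t$, one of the following holds.

- **(A)** All indices are kept, and $\tilde Q_j=c\,t^jQ_j$ for all $j$.
- **(B)** All indices are exchanged, and $\tilde Q_j=c\,t^jQ_{-j}$ for all $j$.

The two relations for $\tilde Q$ are incompatible. Together they would give
$$\frac{Q_nQ_{n-2}}{Q_{n-1}^2}=\frac{Q_{-n}Q_{2-n}}{Q_{1-n}^2},$$
that is, $\rho_{n-1}=\rho_1$ in the notation of Lemma A.4. They are also relations in $\mathbb K$, which every embedding fixes. So the same alternative holds for *every* extension in Step 3.

*Step 6: conclusion.* Suppose (A) holds. Each root of $m_j$ is the large root for some extension, and is therefore a root of $\tilde m_j$. The roots are simple by Step 2. Hence $\tilde m_j=c\,t^jm_j$ for all $j$. This is the assertion, with a square root of $t$ in place of $t$.

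Suppose (B) holds. The same reasoning gives
$$\tilde m_j(y)=c\,t^j(-1)^{n-j}\,m_{-j}(\sigma-y).$$
Let $\Sigma$ be the linear map on even polynomials of degree at most $2n$ that replaces each $m_j(y)$ by $m_j(\sigma-y)$.

The cone $\mathcal X=\{R[q']:q'\in V_n\}$ is Zariski closed, because $R$ defines a morphism of projective spaces. It is invariant under $(z,w)\mapsto(tz,w/t)$ and under $z\leftrightarrow w$. The last display therefore shows that $\Sigma R[q]\in\mathcal X$. Since $q$ is generic, $\Sigma\mathcal X\subset\mathcal X$.

Apply this to $(zw)^2\in\mathcal X$, for which $m_0=y(y+1)$ and the other $m_j$ vanish. We obtain
$$(zw)^2-2(\sigma+1)\,zw+\sigma(\sigma+1)\in\mathcal X .$$
This polynomial is the product of the two distinct irreducible even polynomials $zw-(\sigma+1)\pm\sqrt{\sigma+1}$. But an irreducible even factor of $q'(z,w)\,q'(-z,-w)$ always has even multiplicity. So (B) is impossible. $\square$

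### Proof of Corollary 5.1

By adding auxiliary Gaussian noise, split each $Y_j$ into four independent observations $Y_j^1,\dots,Y_j^4$ of $f\circ\phi_j$, each with noise level $2\epsilon$. Let $\mathcal M^\delta$ denote the transform in (3.1) at $s=\sigma+iv$, truncated to $r\le\delta$. Put
$$\bar I_J=\frac1J\sum_{j=1}^J\mathcal M^\delta\big[\hat Y^1_j\overline{\hat Y^2_j}\big]\ \overline{\mathcal M^\delta\big[\hat Y^3_j\overline{\hat Y^4_j}\big]} .$$

The $j$th term has mean $I_{f\circ\phi_j}+O(\delta^{\sigma-2})$. The quantities $\mathbb E|\hat Y_j^i(\omega)|^2$ are uniformly bounded, so independence and Minkowski's inequality bound its second moment by $O(\delta^{4\sigma})$. Put $c_J=J^{-1}\sum_ja_j^{8-2\sigma}$. By (3.2),
$$\sup_{k,v}\ \mathbb E|\bar I_J-c_JI_f|^2=O\big(\delta^{4\sigma}/J+\delta^{2\sigma-4}\big).$$
This tends to zero for $\delta=J^{1/8}$.

The numbers $c_J$ stay in a known compact subset of $(0,\infty)$. Choose $m$ so that $c_J^{1/4}f\in K_m$ for all $J$. Fix a probability measure $\mu$ with full support on $2\mathbb Z\times\mathbb R$. Let $\tilde f_J$ be a measurable minimizer of $\|I_g-\bar I_J\|_{L^2(\mu)}$ over $g\in K_m$. Then
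$$\|I_{\tilde f_J}-c_JI_f\|_{L^2(\mu)}\to0\quad\text{in probability}.$$

Now let $g_J\in K_m$ be any deterministic sequence with $\|I_{g_J}-c_JI_f\|_{L^2(\mu)}\to0$. Each of its weak limit points has the same descriptor as $f$, and so is equivalent to $f$. Weak convergence in $K_m$ implies convergence in $H^{-1}$. Hence $\inf_{\gamma,\phi}\|\gamma g_J\circ\phi-f\|_{H^{-1}}\to0$. The corollary follows by applying this along almost surely convergent subsequences. $\square$

### Proof of Proposition 5.3

Expand the even polynomial $|p(i\omega)|^2$ in real spherical harmonics:
$$|p(i\omega)|^2=\sum_{j=0}^n\ \sum_{|\mu|\le2j}\ \sum_{l=j}^nR_{j,\mu,l}\,|\omega|^{2l}\,Y_{2j,\mu}(\omega/|\omega|).$$
By Schur orthogonality, $C_{p(\partial)\psi}$ depends on $p$ only through the Gram matrices $\big(\sum_\mu R_{j,\mu,l}R_{j,\mu,l'}\big)_{l,l'}$.

The $j$th matrix is symmetric, of size $N_j=n-j+1$ and rank at most $r_j=\min(N_j,4j+1)$. Together these matrices lie in a variety of dimension
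$$\sum_{j=0}^n\Big(r_jN_j-\frac{r_j(r_j-1)}2\Big).$$
Up to $O(n^2)$, this sum equals
$$n^3\int_0^{1/5}(4x-12x^2)\,dx+n^3\int_{1/5}^1\frac{(1-x)^2}2\,dx=\frac{2n^3}{15}.$$

The polynomials $p$ form a space of dimension $n^3/6+O(n^2)$. The map from $p$ to the Gram matrices is polynomial, so it has constant rank outside a proper algebraic subset. The constant rank theorem gives fibres of dimension at least $n^3/30-O(n^2)$ there. $\square$
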